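\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\cvarphi}{\overline{\varphi}}
\newcommand{\cmod}{\:\overline{\mathrm{mod}}\:}
\newcommand{\indist}{\xrightarrow[m\to\infty]{\mathrm{d}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

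\begin{document}

\begin{frontmatter}

\title{A short proof of the central limit theorem for a particle filter with local exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heine and Whiteley (2017) proved a central limit theorem for a class of particle filters which contains the local exchange algorithm of Boli\'c et al.~(2005). In their setting $m$ groups of $M$ particles interact through a banded, periodic stochastic matrix, the likelihoods are positive and bounded, the test function is bounded, and $m\to\infty$ with $M$ and the time index fixed. We give a short, self-contained proof of this theorem, including its formula for the asymptotic variance. Weighted particles with distant labels are exactly independent, so the cumulants of order three and higher of the scaled unnormalised error tend to zero. The second cumulant is computed exactly from a two-particle recursion. No martingales or prior error bounds are used. In the same setting the argument gives a central limit theorem for the estimate of the normalising constant, and it does not require the matrix to be doubly stochastic.
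\end{abstract}

\begin{keyword}
particle filter \sep local exchange \sep central limit theorem \sep finite-range dependence \sep cumulants
\MSC[2010] 60F05 \sep 60G35 \sep 65C35
\end{keyword}

\end{frontmatter}

\section{Introduction}

A particle filter \cite{gordon} approximates the filtering distributions of a hidden Markov model by a population of weighted samples. For the standard algorithms the fluctuations of this approximation are well understood \cite{delmoral,chopin,douc}. The usual route to a central limit theorem (CLT) runs through time: the error is split into contributions from successive sampling steps, and these are handled by induction or as martingale increments. This suits algorithms in which resampling couples every particle to every other.

On a network of processors such global coupling is expensive. Boli\'c et al.~\cite{bolic} proposed dividing the particles into $m$ groups of size $M$, each of which resamples internally and exchanges particles only with its neighbours. Following \cite{hw}, we call this the local exchange particle filter (LEPF). It belongs to the $\alpha$SMC family of \cite{wlh}, in which a stochastic matrix $\alpha$ prescribes who interacts with whom.

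M\'iguez and V\'azquez \cite{miguez} studied time-uniform convergence of such algorithms under a hypothesis on the weights. The CLT for the LEPF, with $M$ fixed and $m\to\infty$, is due to Heine and Whiteley \cite[Theorem 1]{hw}, who expressed the asymptotic variance through the collisions of two Markov chains on $\Z$. Their proof takes a martingale decomposition and $L_p$ error bounds from \cite{wlh}, establishes a law of large numbers for the conditional variances by means of three lemmata on ancestral sets, identifies the limit by a tensor product calculation, and applies the CLT for martingale arrays \cite{hall}. We know of no other proof. Sen and Thiery \cite{sen} obtained a CLT for $\alpha$SMC with a random matrix redrawn independently at each step, a setting which does not include the LEPF.

The purpose of this paper is to prove the theorem of \cite{hw} by looking across the particle labels at a single time. At time $n$ the unnormalised estimate is an average of bounded terms, and terms with distant labels are independent. Asymptotic normality then comes from counting, and there are no conditional variances to control. Section \ref{sec:framework} fixes the model and describes the LEPF. Section \ref{sec:clt} states the result, Theorem \ref{thm:clt}, for a fixed time, bounded positive likelihoods, a bounded test function and a banded periodic matrix. It is deduced from three propositions, on independence, on the first two cumulants and on the higher cumulants, which we then prove from the definition of the algorithm. Section \ref{sec:discussion} records a consequence and the limitations of the method.

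The ingredients have the following origins. Independence of distant parts of the system is already observed in \cite[Lemmata 2 and 3]{hw}, where it is applied to the conditional variances of the martingale increments. The two-particle identity \eqref{eq:pair} is the one behind \cite[Lemma 4]{hw}, which builds on C\'erou et al.~\cite{cerou}. The CLT under finite-range dependence goes back to Hoeffding and Robbins \cite{hoeffding}, and the cumulant argument we use is a simple case of that of Janson \cite{janson}. Our contribution is to apply the independence to the weighted particles themselves, which makes the martingale analysis unnecessary. Apart from Slutsky's theorem, the only limit theorem we quote is the method of moments.

\subsection*{Notation}
We follow \cite{hw} where possible. We write $\N=\{0,1,\ldots\}$ and $[N]=\{1,\ldots,N\}$. For $i,j\in\Z$, $i\cmod N$ is the element of $[N]$ congruent to $i$, and
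\[
\Delta(i,j):=\min_{\ell\in\Z}|i-j+\ell N|
\]
is the distance between $i$ and $j$ on the cycle of length $N$. The bounded measurable real functions on $\X$ form the set $\B(\X)$, the constant function $1$ is denoted by $\one$, and $h^{\otimes2}(x,y):=h(x)h(y)$. For a measure $\mu$, $\mu(h):=\int h\,\ud\mu$ and $\mu^{\otimes 2}:=\mu\otimes\mu$. Kernels act on measures to their left and on functions to their right. The law $\normal(0,0)$ is the point mass at $0$.

\section{The filtering problem and local exchange}\label{sec:framework}

Consider a hidden Markov model whose signal takes values in a measurable space $(\X,\cX)$, with initial law $\pi_0$ and Markov kernel $f$. The observations are held fixed, and $g_n(x)$ denotes the likelihood of the observation at time $n$ when the signal equals $x$.

\begin{assumption}\label{ass:g}
Each $g_n$, $n\in\N$, is measurable, bounded and strictly positive.
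\end{assumption}

Put $\gamma_0:=\pi_0$ and, for $n\geq1$,
\[
Q_n(x,A):=g_{n-1}(x)f(x,A),\qquad \gamma_n:=\gamma_{n-1}Q_n .
\]
Then $0<\gamma_n(\one)<\infty$, and the prediction filter is $\pi_n=\gamma_n/\gamma_n(\one)$. A particle filter produces points $\zeta_n^i\in\X$ and weights $W_n^i>0$, $i\in[N]$, and estimates $\gamma_n$ and $\pi_n$ by
\[
\Gamma_n^N:=\frac1N\sum_{i=1}^N W_n^i\delta_{\zeta_n^i},\qquad \pi_n^N:=\frac{\Gamma_n^N}{\Gamma_n^N(\one)}.
\]

In the LEPF, $N=Mm$ and the labels are divided into the groups $G_k=\{(k-1)M+1,\ldots,kM\}$, $k\in[m]$. Given a shift $\theta\in[M-1]$, group $k$ passes from time $n-1$ to time $n$ as follows. It collects the particles with labels $(j+\theta)\cmod N$, $j\in G_k$, and multiplies their weights by their likelihoods. It draws $M$ of them independently, with probabilities proportional to these products, and moves each draw according to $f$. Every new particle receives the average of the products as its weight. The choice $\theta=0$ gives $m$ independent bootstrap particle filters (IBPF).

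\section{Central limit theorem}\label{sec:clt}

\subsection{The general algorithm and the main result}

As in \cite{hw}, we work with Algorithm \ref{alg:general}, where $N=Mm$ and $\alpha_N$ is an $N\times N$ matrix. We write $\G_n:=\sigma(\zeta_k^i:k\leq n,\ i\in[N])$.

\begin{algorithm}[ht]
\begin{algorithmic}
\For{$i\in[N]$, independently,}
\State Set $W_0^i=1$ and draw $\zeta_0^i\sim\pi_0$
\EndFor
\For{$n\geq1$}
\For{$i\in[N]$, independently given $\G_{n-1}$,}
\State Form the measure $\nu_n^i=\sum_{j=1}^N\alpha_N^{ij}\,W_{n-1}^j\,Q_n(\zeta_{n-1}^j,\,\cdot\,)$
\State Set $W_n^i=\nu_n^i(\one)$ and draw $\zeta_n^i\sim\nu_n^i/W_n^i$
\EndFor
\EndFor
\end{algorithmic}
\caption{$\alpha$SMC with a fixed matrix}\label{alg:general}
\end{algorithm}

\begin{assumption}\label{ass:alpha}
There are integers $M\geq1$, $\beta\geq0$ and an array $(\alpha_\infty^{ij})_{i,j\in\Z}$ such that, for every multiple $N$ of $M$,
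\begin{enumerate}[label=(2.\arabic*)]
\item\label{a:stoch} $\alpha_N$ is row-stochastic;
\item\label{a:per} $\alpha_N^{(i+M)\cmod N,\,(j+M)\cmod N}=\alpha_N^{ij}$ for $i,j\in[N]$;
\end{enumerate}
and, whenever $N\geq2\beta+1$,
\begin{enumerate}[label=(2.\arabic*),start=3]
\item\label{a:band} $\alpha_N^{ij}=0$ if $\Delta(i,j)>\beta$;
\item\label{a:inf} $\alpha_\infty^{ij}=\alpha_N^{i\cmod N,\,j\cmod N}\,\ind[|i-j|\leq\beta]$ for $i,j\in\Z$.
\end{enumerate}
\end{assumption}

The LEPF and IBPF correspond to
\[
\alpha_\infty^{ij}=\frac1M\,\ind\Big[\Big\lfloor\frac{i-1}{M}\Big\rfloor=\Big\lfloor\frac{j-\theta-1}{M}\Big\rfloor\Big],\qquad
\alpha_N^{ij}=\sum_{\ell\in\Z}\alpha_\infty^{i,\,j+\ell N}.
\]
They satisfy Assumption \ref{ass:alpha} with $\beta=M-1+\theta$: this $\alpha_\infty$ is stochastic, is invariant under shifting both indices by $M$, and vanishes for $|i-j|>\beta$, and if $N\geq2\beta+1$ at most one $\ell$ has $|i-j-\ell N|\leq\beta$.

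Return to the general case, with $N\geq2\beta+1$. The integers within $\beta$ of $i$ are distinct modulo $N$. So by \ref{a:band} and \ref{a:inf}, row $i$ of $\alpha_\infty$ lists each non-zero entry of row $i\cmod N$ of $\alpha_N$ exactly once. Thus $\alpha_\infty$ is row-stochastic, and by \ref{a:per} and \ref{a:inf},
\begin{equation}\label{eq:alpha}
\alpha_\infty^{i+M,\,j+M}=\alpha_\infty^{ij},\qquad\text{and}\qquad \alpha_\infty^{ij}=0\ \text{ if }|i-j|>\beta.
\end{equation}

Under $\E_{u,v}$, let $(I_n,I_{n-1},\ldots,I_0)$ and $(J_n,J_{n-1},\ldots,J_0)$ be independent Markov chains with transition matrix $\alpha_\infty$, started from $I_n=u$ and $J_n=v$, and let $\epsilon_k:=\ind[I_k=J_k]$. For $F\in\B(\X^2)$ put
\[
\C_0(F)(x,y):=F(x,y),\qquad \C_1(F)(x,y):=F(x,x),
\]
and let $Q_k^{\otimes2}((x,y),\,\cdot\,):=Q_k(x,\,\cdot\,)\otimes Q_k(y,\,\cdot\,)$.

\begin{theorem}\label{thm:clt}
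Let Assumptions \ref{ass:g} and \ref{ass:alpha} hold. Fix $n\in\N$ and $\varphi\in\B(\X)$, and put $\cvarphi:=\varphi-\pi_n(\varphi)$. Then for Algorithm \ref{alg:general} with $N=Mm$ and $M$ fixed,
\[
\sqrt N\big(\pi_n^N(\varphi)-\pi_n(\varphi)\big)\indist\normal(0,\sigma_n^2),
\]
where
\[
\sigma_n^2=\frac{1}{M\gamma_n(\one)^2}\sum_{\substack{0\leq u<M\\|v|\leq2n\beta}}
\E_{u,u+v}\Big[\pi_0^{\otimes2}\C_{\epsilon_0}Q_1^{\otimes2}\C_{\epsilon_1}\cdots Q_n^{\otimes2}\C_{\epsilon_n}\big(\cvarphi^{\otimes2}\big)\Big].
\]
\end{theorem}

\begin{remark}
For $n=0$ the formula reads $\sigma_0^2=\pi_0(\cvarphi^2)$. Theorem \ref{thm:clt} therefore contains \cite[Theorem 1]{hw}, which assumes in addition that $\X$ is Polish, $M>1$, $\beta>0$, $\alpha_N$ is doubly stochastic and $\sigma_n^2>0$.
\end{remark}

\subsection{Cumulants and the proof of the main result}

For the rest of the paper Assumptions \ref{ass:g} and \ref{ass:alpha} are in force and $N\geq2\beta+1$. We extend the labels periodically: for $i\in\Z$, the symbols $W_k^i$, $\zeta_k^i$ and $\nu_k^i$ refer to the label $i\cmod N$. By the description of the rows of $\alpha_\infty$ given above,
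\begin{equation}\label{eq:nu}
\nu_k^i=\sum_{j\in\Z}\alpha_\infty^{ij}\,W_{k-1}^j\,Q_k(\zeta_{k-1}^j,\,\cdot\,),\qquad i\in\Z,\ k\geq1.
\end{equation}
Fix $n\in\N$ and $h\in\B(\X)$, and define
\[
\xi^i:=W_n^i\,h(\zeta_n^i)-\gamma_n(h),\qquad
S_N(h):=\frac{1}{\sqrt N}\sum_{i=1}^N\xi^i=\sqrt N\big(\Gamma_n^N(h)-\gamma_n(h)\big).
\]
Taking total masses in \eqref{eq:nu} gives $0<W_n^i\leq\prod_{k<n}\sup g_k$. Hence the $\xi^i$ are bounded uniformly in $i$ and $N$.

The cumulants $\kappa_p(Z)$, $p\geq1$, of a bounded random variable $Z$ are the derivatives at $0$ of $t\mapsto\log\E[e^{tZ}]$. The first two are the mean and the variance. We use the method of moments in the following form.

\begin{theorem}\label{thm:moments}
Let each of $Z_1,Z_2,\ldots$ be a bounded random variable. If, as $m\to\infty$, $\kappa_2(Z_m)\to s^2<\infty$ and $\kappa_p(Z_m)\to0$ for every $p\neq2$, then $Z_m$ converges to $\normal(0,s^2)$ in distribution and with all its moments.
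\end{theorem}

Indeed, the $p$th moment is a fixed polynomial in the first $p$ cumulants, so the moments converge to those of $\normal(0,s^2)$. That law is determined by its moments, and convergence in distribution follows \cite[Theorems 30.1 and 30.2]{billingsley}.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Proposition \ref{prop:variance} in Section \ref{sec:variance} shows that, for $N>4n\beta$, $S_N(h)$ has mean zero and variance exactly
\begin{equation}\label{eq:s}
s_n^2(h):=\frac1M\sum_{\substack{0\leq u<M\\|v|\leq2n\beta}}
\Big(\E_{u,u+v}\Big[\pi_0^{\otimes2}\C_{\epsilon_0}Q_1^{\otimes2}\cdots Q_n^{\otimes2}\C_{\epsilon_n}\big(h^{\otimes2}\big)\Big]-\gamma_n(h)^2\Big).
\end{equation}
Proposition \ref{prop:higher} in Section \ref{sec:higher} shows that $\kappa_p(S_N(h))\to0$ for every $p\geq3$. By Theorem \ref{thm:moments},
\begin{equation}\label{eq:unnormalised}
S_N(h)\indist\normal\big(0,s_n^2(h)\big),\qquad h\in\B(\X).
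\end{equation}
The choice $h=\one$ shows that $\Gamma_n^N(\one)\to\gamma_n(\one)>0$ in probability. Since $\gamma_n(\cvarphi)=0$,
\[
\sqrt N\big(\pi_n^N(\varphi)-\pi_n(\varphi)\big)=\frac{S_N(\cvarphi)}{\Gamma_n^N(\one)}
\qquad\text{and}\qquad \sigma_n^2=\frac{s_n^2(\cvarphi)}{\gamma_n(\one)^2}.
\]
Now take $h=\cvarphi$ in \eqref{eq:unnormalised} and apply Slutsky's theorem.
\end{proof}

\begin{remark}
With $h=\one$, \eqref{eq:unnormalised} is the CLT for the estimate of the normalising constant. This is anticipated, but not proved, in \cite[Remark 3]{hw}.
\end{remark}

\subsection{Independence of distant particles}

\begin{proposition}\label{prop:indep}
Let $k\in\N$, and let $A,B\subset[N]$ satisfy $\Delta(i,j)>2k\beta$ for all $i\in A$ and $j\in B$. Then the families $(W_k^i,\zeta_k^i)_{i\in A}$ and $(W_k^i,\zeta_k^i)_{i\in B}$ are independent.
\end{proposition}

\begin{proof}
The sets $A$ and $B$ are disjoint, which settles the case $k=0$. Let $k\geq1$ and suppose that the claim holds at time $k-1$. For bounded measurable functions $\psi_i$ on $\R\times\X$, put
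\[
U_i:=\psi_i(W_k^i,\zeta_k^i),\qquad
V_i:=\E[U_i\,|\,\G_{k-1}]=\frac{1}{W_k^i}\int\psi_i(W_k^i,x)\,\nu_k^i(\ud x).
\]
By \eqref{eq:nu} and \eqref{eq:alpha}, $V_i$ is a function of the pairs $(W_{k-1}^j,\zeta_{k-1}^j)$ with $\Delta(i,j)\leq\beta$. The $\beta$-neighbourhoods of $A$ and $B$ are more than $2(k-1)\beta$ apart, so $(V_i)_{i\in A}$ is independent of $(V_i)_{i\in B}$. As the $U_i$, $i\in[N]$, are conditionally independent given $\G_{k-1}$,
\[
\E\prod_{i\in A\cup B}U_i=\E\prod_{i\in A\cup B}V_i
=\Big(\E\prod_{i\in A}V_i\Big)\Big(\E\prod_{i\in B}V_i\Big)
=\Big(\E\prod_{i\in A}U_i\Big)\Big(\E\prod_{i\in B}U_i\Big).
\]
The $\psi_i$ were arbitrary, so the claim holds at time $k$.
\end{proof}

\subsection{Evaluation of the mean and variance}\label{sec:variance}

\begin{proposition}\label{prop:variance}
If $N>4n\beta$, then $\E[S_N(h)]=0$ and $\E[S_N(h)^2]=s_n^2(h)$, with $s_n^2(h)$ as in \eqref{eq:s}.
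\end{proposition}

\begin{proof}
For $k\geq1$ and any $\psi\in\B(\X)$,
\[
\E\big[W_k^i\psi(\zeta_k^i)\,\big|\,\G_{k-1}\big]=\nu_k^i(\psi)=\sum_{j\in\Z}\alpha_\infty^{ij}\,W_{k-1}^j\,Q_k(\psi)(\zeta_{k-1}^j).
\]
The rows of $\alpha_\infty$ sum to one, so induction on $k$ gives $\E[W_k^i\psi(\zeta_k^i)]=\gamma_k(\psi)$ for all $i$ and $\psi$. Hence $\E[\xi^i]=0$.

We now do the same for pairs. Let $e(i,j):=\ind[i\equiv j\bmod N]$. For $k\geq1$ and $F\in\B(\X^2)$,
\begin{equation}\label{eq:pair}
\E\big[W_k^iW_k^jF(\zeta_k^i,\zeta_k^j)\,\big|\,\G_{k-1}\big]=(\nu_k^i\otimes\nu_k^j)\big(\C_{e(i,j)}(F)\big).
\end{equation}
If $e(i,j)=0$ this is conditional independence, and if $e(i,j)=1$ both sides equal $\nu_k^i(\one)\int F(x,x)\,\nu_k^i(\ud x)$. By \eqref{eq:nu} and \eqref{eq:pair}, the measures $\mu_k^{i,j}(F):=\E[W_k^iW_k^jF(\zeta_k^i,\zeta_k^j)]$ satisfy
\[
\mu_0^{i,j}=\pi_0^{\otimes2}\C_{e(i,j)},\qquad
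\mu_k^{i,j}=\sum_{i',j'\in\Z}\alpha_\infty^{ii'}\alpha_\infty^{jj'}\,\mu_{k-1}^{i',j'}\,Q_k^{\otimes2}\,\C_{e(i,j)}.
\]
The coefficients are the transition probabilities of the chain $(I,J)$, so iteration yields
\[
\mu_n^{u,u+v}(F)=\E_{u,u+v}\Big[\pi_0^{\otimes2}\C_{e(I_0,J_0)}Q_1^{\otimes2}\cdots Q_n^{\otimes2}\C_{e(I_n,J_n)}(F)\Big].
\]
Suppose that $|v|\leq2n\beta$. Each chain moves by at most $\beta$ per step, so $|I_k-J_k|\leq4n\beta<N$ and therefore $e(I_k,J_k)=\epsilon_k$ for all $k$. Consequently
\[
\E[\xi^u\xi^{u+v}]=\mu_n^{u,u+v}(h^{\otimes2})-\gamma_n(h)^2
\]
is given, for every $u\in\Z$, by the summand in \eqref{eq:s}. This is $M$-periodic in $u$, because by \eqref{eq:alpha} replacing $u$ with $u+M$ translates both chains by $M$, which leaves the $\epsilon_k$ unchanged.

Finally, the labels $u+v$ with $|v|\leq2n\beta$ are distinct modulo $N$, and by Proposition \ref{prop:indep} every other label $j$ has $\E[\xi^u\xi^j]=0$. Thus
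\[
\E[S_N(h)^2]=\frac1N\sum_{u=0}^{N-1}\sum_{|v|\leq2n\beta}\E[\xi^u\xi^{u+v}]=s_n^2(h).\qedhere
\]
\end{proof}

\subsection{Convergence of the higher cumulants to zero}\label{sec:higher}

The joint cumulant of bounded random variables $Z_1,\ldots,Z_p$ is
\begin{align*}
\kappa(Z_1,\ldots,Z_p)&:=\frac{\partial^p}{\partial t_1\cdots\partial t_p}\log\E\big[e^{t_1Z_1+\cdots+t_pZ_p}\big]\Big|_{t=0}\\
&\phantom{:}=\sum_{P}(-1)^{|P|-1}(|P|-1)!\prod_{D\in P}\E\prod_{a\in D}Z_a,
\end{align*}
where $P$ runs over the partitions of $[p]$. In particular $\kappa_p(Z)=\kappa(Z,\ldots,Z)$. The second line shows that $\kappa$ is multilinear, and that it is bounded in terms of $p$ and a bound on the $|Z_a|$. The first shows that $\kappa$ vanishes if its arguments split into two non-empty families which are independent of each other. For then the logarithm is a sum of two functions, neither of which involves all the $t_a$.

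\begin{proposition}\label{prop:higher}
For each $p\geq3$ there is a constant $C$, not depending on $N$, such that $|\kappa_p(S_N(h))|\leq CN^{1-p/2}$.
\end{proposition}

\begin{proof}
By multilinearity,
\[
\kappa_p(S_N(h))=N^{-p/2}\sum_{i_1,\ldots,i_p\in[N]}\kappa(\xi^{i_1},\ldots,\xi^{i_p}),
\]
and the summands are bounded uniformly in $N$. Put $r:=2n\beta$, and suppose that some $i_a$ is further than $(p-1)r$ from $i_1$. Arrange the $p$ numbers $\Delta(i_1,i_1),\ldots,\Delta(i_1,i_p)$ in non-decreasing order. They start at $0$ and end above $(p-1)r$, so two consecutive ones differ by more than $r$. By the triangle inequality, this gap splits the labels into two non-empty sets more than $r$ apart, and by Proposition \ref{prop:indep} the summand is zero. In every non-zero summand, then, all the labels lie within $(p-1)r$ of $i_1$. There are at most $N(2(p-1)r+1)^{p-1}$ such summands.
\end{proof}

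\section{Discussion}\label{sec:discussion}

To turn growth of $\sigma_n^2$ into failure of time-uniform convergence at rate $m^{-1/2}$, \cite[Proposition 5]{hw} uses convergence of absolute moments in Theorem \ref{thm:clt}, which is obtained there with the help of the $L_p$ bounds of \cite{wlh}. Here it is a by-product. We have
\[
\gamma_n(\one)\sqrt N\,\pi_n^N(\cvarphi)=S_N(\cvarphi)-\pi_n^N(\cvarphi)\,S_N(\one),
\]
where $|\pi_n^N(\cvarphi)|\leq\sup|\cvarphi|$, and all moments of $S_N(\cvarphi)$ and $S_N(\one)$ converge by Theorem \ref{thm:moments}. So the left side is bounded in every $L_p$. By uniform integrability, under the hypotheses of Theorem \ref{thm:clt},
\[
\lim_{m\to\infty}N^{p/2}\,\E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^p\big]=\sigma_n^p\,\E[|Z|^p],\qquad p\geq1,
\]
where $Z\sim\normal(0,1)$.

The method depends on the range of dependence, $2n\beta$, staying bounded as $N$ grows. It does not apply as it stands to the bootstrap filter, or to the regime in which $m$ is fixed and $M\to\infty$. The constant in Proposition \ref{prop:higher} depends on $n$, and we make no claim of uniformity in time.

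\end{document}
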